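\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\T}{\mathsf T}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Limits of uniform model reduction for the optimal control\\
of a switched heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
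\maketitle

\begin{abstract}
We determine when the one-dimensional heat equation for two rooms and a two-mode door can be approximated, on a finite horizon and uniformly over all switching signals, by finite-dimensional switched linear systems with state jumps. If the two modes share their heat capacity, their conductivity, or their diffusivity, then order $r$ gives the error $O(e^{-c\sqrt r})$. In every other case there is a positive error floor for all orders, although the Kolmogorov widths of the reachable set decay root-exponentially. The same dichotomy holds for the solution operator of the associated optimal control problem. The cause is a boundary layer that makes the effective conductivity of a rapidly switched door depend on the switching pattern and not only on the duty ratio. For signals with at most $N$ switches, order $O(\log^2(N/\varepsilon))$ suffices for accuracy $\varepsilon$. In the case with a floor, and unless both modes have the thermal effusivity of the rooms, order $c\log N$ is necessary for every sufficiently small $\varepsilon$.
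\end{abstract}

\noindent\textbf{Key words.} Switched linear systems, model reduction, lower bounds, homogenization, optimal control.

\noindent\textbf{MSC codes.} 35B27, 41A46, 49K20, 93B11, 93C30

\section{Introduction}
We study \emph{model-order reduction} (MOR) for the switched heat equation
\begin{equation}\label{eq:pde}
\left\{\quad\begin{aligned}
\zeta(x,\sigma(t))\,\theta_t&=(\kappa(x,\sigma(t))\,\theta_x)_x, & \theta(0,\cdot)&=0,\\
-\theta_x(t,x_0)&=u(t), & \theta_x(t,x_3)+\gamma_{\mathrm o}\theta(t,x_3)&=0,\\
y(t)&=\cC\theta(t),
\end{aligned}\right.
\end{equation}
on $\Omega=(x_0,x_3)$, where $0=x_0<x_1<x_2<x_3$ and $\gamma_{\mathrm o}>0$. The layers $\Omega_i=(x_{i-1},x_i)$ are two rooms ($i=1,3$) and a door ($i=2$), and $\cC\theta\in\R^2$ collects the mean temperatures of the rooms. Units are chosen so that $\zeta=\kappa=1$ in the rooms. In mode $j\in\{1,2\}$ the door has constant heat capacity $\zeta_j>0$ and conductivity $\kappa_j>0$. Its \emph{diffusivity} and \emph{effusivity} are
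\[
a_j:=\kappa_j/\zeta_j,\qquad e_j:=\sqrt{\kappa_j\zeta_j}.
\]
The signal $\sigma$ belongs to the set $\cP$ of piecewise constant maps $[0,\infty)\to\{1,2\}$ with locally finitely many jumps, and $\theta$ is continuous at the switching times. The geometry is that of \cite[Ex.~1.1]{SU}. A two-dimensional version with advection and reaction is the application treated in \cite{KMUV,KMUVmpc}.

We fix $T>0$ and write $G_\sigma\colon L^2(0,T)\to L^2(0,T;\R^2)$ for the map $u\mapsto y$. Following \cite{KMUV}, we associate with \eqref{eq:pde} the \emph{optimal control problem} (OCP)
\begin{equation}\label{eq:ocp}
\min_{u(t)\in U_{\rm ad},\ y=G_\sigma u}\ \frac12\int_0^T\Big(|y-y_{\rm d}|^2+\lambda|u-u_{\rm d}|^2+\gamma\dist(y,Y_{\rm ad})^2\Big)\dd t
\end{equation}
with $\lambda,\gamma>0$ and nonempty closed convex sets $U_{\rm ad}$, $Y_{\rm ad}$. A \emph{reduced-order model} (ROM) of order $r\ge1$ is any system
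\begin{equation}\label{eq:rom}
\left\{\quad\begin{aligned}
\dot{\tilde x}(t)&=\tilde A_{\sigma(t)}\tilde x(t)+\tilde B_{\sigma(t)}u(t),\qquad \tilde x(0)=0\in\R^r,\\
\tilde x(t^+)&=\tilde K_{\sigma(t^+),\sigma(t^-)}\tilde x(t^-),\\
\tilde y(t)&=\tilde C_{\sigma(t)}\tilde x(t),
\end{aligned}\right.
\end{equation}
with $\tilde K_{j,j}=I$. Its input-output map is $\tilde G_\sigma$. The matrices are fixed before $\sigma$ is chosen and are otherwise arbitrary. In particular, \eqref{eq:rom} contains all Petrov--Galerkin models with mode-dependent bases and invertible mass matrices.

Kartmann, Manucci, Unger, and Volkwein \cite{KMUV} seek a single ROM that approximates the solution operator of the OCP for all switching signals, references, and constraints. They prove uniform approximation under the hypothesis that the output error is at most $c_r\|u\|_{L^2}$, with $c_r$ independent of $\sigma$; see \cite[Sec.~3.4]{KMUV}. We ask whether any method can make such a constant small for the heat equation itself, or independently of the mesh for its discretizations. Let $\cP_N\subset\cP$ contain the signals with at most $N$ switches in $(0,T)$, and let $\cP_\infty:=\cP$. The quantity to be determined is
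\begin{equation}\label{eq:best}
\cE(r,N):=\inf_{\text{ROMs of order }r}\ \sup_{\sigma\in\cP_N}\|G_\sigma-\tilde G_\sigma\|.
\end{equation}

\subsection{Literature review}
Error bounds for the reduction of switched systems are available under common Lyapunov inequalities \cite{PWL}, under a dwell-time condition \cite{GPAF}, under conditions on Gramians of bilinear type \cite{PGB}, and under a small-gain condition for an envelope system \cite{SU}. The piecewise balanced reduction of \cite{MU}, which is used in \cite{KMUV}, has an a posteriori bound with correction terms for the switches. These are upper bounds for particular methods and a fixed finite-dimensional system. They leave open whether $\cE(r,\infty)$ tends to zero. Schulze and Unger \cite{SU} observed that good approximations should be expected only if switching is rare or affects a small part of the system, and they introduced the door as an example of the second kind.

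The usual explanation for a failure of linear MOR is a slow decay of Kolmogorov widths \cite{HPU}. For time-invariant systems, these widths are tied to the Hankel singular values \cite{UG}, which decay rapidly for parabolic problems \cite{Op}. The obstruction found here is not visible in the widths.

Our lower bounds use random switching. Closed equations for the mean of a Markov-switched evolution go back to Griego and Hersh \cite{GH}; see \cite{La} for diffusion problems. Fast-switching limits for boundaries and gates are derived in \cite{AC,Br,LK}, and effective interface conditions caused by spatial oscillations in \cite{HM}. Chen and Safonov \cite{CS} showed that regularity theory can fail when both capacity and conductivity are rough. We are not aware of an earlier proof that the effective conductivity of a switched layer depends on the switching pattern, or of an earlier use of this effect in MOR. Standard tools are credited where they are used.

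\subsection{Outline and main contributions}
The answer is governed by the number
\begin{equation}\label{eq:D}
\cD:=(\zeta_1-\zeta_2)(\kappa_1-\kappa_2)(a_1-a_2).
\end{equation}

First, we obtain a complete classification for \eqref{eq:pde} (Theorems~\ref{thm:floor} and~\ref{thm:exceptional}): for all $r$,
\[
\cE(r,\infty)\ge c>0\quad\text{if }\cD\ne0,\qquad\qquad
\cE(r,\infty)\le Ce^{-c\sqrt r}\quad\text{if }\cD=0 .
\]
In both cases the system is bounded uniformly in $\sigma$, and its Kolmogorov widths decay root-exponentially (Proposition~\ref{prop:width}). The lower bound has two ingredients. Section~\ref{sec:eff} shows that, for $\cD\neq0$, two rapidly switching random signals with the same duty ratio can produce different effective conductivities. Section~\ref{sec:lower} shows that a ROM with bounded response cannot distinguish them in the mean.

Second, we quantify the cost of switching. For all coefficients, $\cE(r,N)\le C(N+1)e^{-c\sqrt r}$ (Theorem~\ref{thm:upperN}). If $\cD\ne0$ and $(e_1,e_2)\ne(1,1)$, a floor is already present for $N\ge C^r$ (Theorem~\ref{thm:lowerN}). For these coefficients and a fixed small tolerance, the least sufficient order thus lies between $c\log N$ and $C\log^2N$.

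Third, Section~\ref{sec:ocp} transfers the dichotomy to the OCP solution operator. Under the hypotheses of Theorem~\ref{thm:lowerN}, it also excludes mesh-independent error constants $c_r\to0$ for convergent discretizations.

\subsection{Notation}
Positive constants $c,C,C_1,\dots$ may depend on the coefficients, the geometry, and $T$. They may also depend on a switching law or a Laplace variable once it has been fixed. They never depend on $\sigma$, $r$, $N$, or the small parameters. The vector of ones is $\one$, and $\|u\|$ is the $L^2(0,T)$ norm. The \emph{step response} is the output for $u\equiv1$. We set $\varrho(x):=\dist(x,\{x_1,x_2\})$ and fix two smooth cutoffs with values in $[0,1]$. The cutoff $\chi$ equals one near $x_0$ and is supported in $[x_0,x_1)$. The cutoff $\chi_0$ equals one near $x_1$ and $x_2$ and vanishes near $x_0$, $x_3$, and the midpoint of the door.

\section{Uniform bounds and Kolmogorov widths}\label{sec:width}
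In mode $j$, the operator $A_j=\zeta^{-1}\partial_x\kappa\partial_x$ with homogeneous boundary conditions is self-adjoint and negative definite in $L^2(\Omega;\zeta(\cdot,j)\dd x)$. Its semigroup $S_j$ is positive, contractive on $L^\infty$, and strongly continuous on $C(\bar\Omega)$. The weighted norm changes with the mode, so we work mainly with the maximum principle.

A bounded function $W$, continuous in $x$ and piecewise smooth, is a \emph{layerwise supersolution} if $\zeta W_t\ge\kappa W_{xx}$ in each layer, $-W_x\ge0$ at $x_0$, and $W_x+\gamma_{\rm o}W\ge0$ at $x_3$. It is a \emph{supersolution} if also $(\kappa W_x)(x_i^-)\ge(\kappa W_x)(x_i^+)$ for $i=1,2$. A supersolution that is nonnegative at $t=0$ stays nonnegative.

To remove the boundary input, let $w(t,x):=\int_0^t(\pi s)^{-1/2}e^{-x^2/(4s)}u(t-s)\dd s$ be the solution on the half-line. Then
\begin{equation}\label{eq:lift}
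\theta=\chi w+v,\qquad \dot v=A_\sigma v+f,\qquad v(0)=0,\qquad f:=2\chi'w_x+\chi''w .
\end{equation}
The source $f$ is supported in a compact subset of $\Omega_1$. Hence
\begin{equation}\label{eq:apriori}
\|f(t)\|_{C^2}+\|v(t)\|_\infty\le C\|u\|\quad(t\le T),\qquad\qquad \sup_{\sigma\in\cP}\|G_\sigma\|\le C .
\end{equation}
For $u\equiv1$ it is simpler to subtract $\ell(x):=-x\chi(x)$:
\begin{equation}\label{eq:steplift}
\theta=\ell+v^\circ,\qquad \dot v^\circ=A_\sigma v^\circ+\ell'',\qquad v^\circ(0)=-\ell .
\end{equation}
This gives $|\theta|\le C(1+t)$ for all $t\ge0$.

\begin{proposition}[Widths of the reachable set]\label{prop:width}
For each $n\ge1$ there is a space $W_n\subset L^2(\Omega)$ of dimension at most $Cn^2$ such that
\[
\dist_{L^2}(\theta(t),W_n)+\dist_{L^2}(v(t),W_n)\le C2^{-n}\|u\|
\]
for all $\sigma\in\cP$, $u\in L^2(0,T)$, and $t\le T$.
\end{proposition}
\begin{proof}
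The Cauchy--Schwarz inequality and \eqref{eq:apriori} give $|w|+|\theta|\le Cx^{-1/4}\|u\|$. In the rooms, $\theta$ solves the standard heat equation. In the door it does so after the time change $t\mapsto\int_0^ta_\sigma$. It extends by zero to negative times. With $d:=\dist(x,\{x_0,\dots,x_3\})$, the interior estimates for the heat equation therefore yield
$|\partial_x^k\theta|\le C\,k!\,(C_1/d)^kd^{-1/4}\|u\|$, and the same holds for $w$.

As in $hp$-approximation, partition $\{d\ge16^{-n}\}$ into $O(n)$ intervals, each of length at most $1/(2C_1)$ times its distance from $\{x_0,\dots,x_3\}$. Use Taylor polynomials of degree $n$ on these intervals and zero elsewhere. The $L^2$ error is at most $C2^{-n}\|u\|$ for both $\theta$ and $w$. Let $W_n$ be spanned by these piecewise polynomials and their products with $\chi$.
\end{proof}

\section{The effective conductivity of a rapidly switched door}\label{sec:eff}
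A \emph{switching law} is an irreducible Markov generator $Q$ on a finite set of \emph{phases}, together with an assignment of a mode to each phase. Let the row vector $\varpi$ be its stationary distribution. The \emph{duty ratio} $\omega$ is the total $\varpi$-mass of mode~1. Take the stationary chain whose time reversal has generator $Q/\delta$, and let $\sigma^\delta(t)$ be its mode at time $t$.

In matrix formulas, $\kappa,\zeta,a$ denote the diagonal matrices of the door coefficients in the phases. Put
\begin{equation}\label{eq:L}
X:=-Q,\qquad Y:=a^{-1}X,\qquad \bar a:=\varpi a\one,\qquad L:=X^{1/2}+\kappa Y^{1/2}.
\end{equation}
The formula $X^{1/2}=(4\pi)^{-1/2}\int_0^\infty(I-e^{-tX})t^{-3/2}\dd t$ and its analogue for $Y$ show that $-L$ is a generator with positive off-diagonal entries. Let $\boldsymbol\pi$ be its stationary distribution. We call
\begin{equation}\label{eq:m}
m:=\boldsymbol\pi\kappa\one
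\end{equation}
the \emph{effective conductivity}. These definitions make sense for arbitrary positive diagonal matrices $\kappa$ and $a$. For a switching law, $\bar a=\omega a_1+(1-\omega)a_2$ depends only on $\omega$.

\subsection{The fast-switching limit}
Let $y^m$ be the step response of \eqref{eq:pde} for an unswitched door with conductivity $m$ and diffusivity $\bar a$. For $u\equiv1$ and $\sigma=\sigma^\delta$, define
\[
\Theta_k(x):=\int_0^\infty e^{-pt}\,\E[\theta(t,x)\mid\text{phase $k$ at time $t$}]\dd t,\qquad p>0.
\]

\begin{proposition}[Homogenization]\label{prop:hom}
As $\delta\to0$, the mean step response converges to $y^m$ weakly in $L^2$ on bounded time intervals, and its Laplace transform converges for every $p>0$. For fixed $p$ and small $\delta$, we have in each layer
\begin{equation}\label{eq:Theta}
|\Theta|+|\Theta'|\le C,\qquad|\Theta''|\le C\big(1+\delta^{-1/2}e^{-c\varrho/\sqrt\delta}\big).
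\end{equation}
\end{proposition}
\begin{proof}
Conditioning \eqref{eq:steplift} on the last jump of the chain shows that the conditional means of $v^\circ$ evolve with the generator $\diag(A_k)+Q/\delta$ and the source $\ell''\one$, as in \cite{GH}. Hence
\[
\delta\Theta''=(X+\delta p)\Theta\ \text{ in the rooms},\qquad
\delta\Theta''=(Y+\delta pa^{-1})\Theta\ \text{ in the door}.
\]
Moreover, $-\Theta'(x_0)=\one/p$, the Robin condition holds at $x_3$, and the value and flux of each component are continuous at $x_1$ and $x_2$. By \eqref{eq:steplift}, $|\Theta|\le C$.

The matrix $X+\delta p$ has the simple eigenvalue $\delta p$ with eigenvector $\one$. Since $\varpi aY=0$, the matrix $Y+\delta pa^{-1}$ has a simple eigenvalue $\delta p/\bar a+O(\delta^2)$ with eigenvector $\one+O(\delta)$. All other eigenvalues stay in a compact subset of the open right half-plane. Split $\Theta$ on $\Omega_i$ accordingly. The slow part is a scalar function $\varphi_i$ times the eigenvector. The fast part consists of one term $\exp(-|x-x_*|R/\sqrt\delta)g$ for each endpoint $x_*$. On the fast subspace, $R=X^{1/2}+O(\delta)$ in the rooms and $R=Y^{1/2}+O(\delta)$ in the door.

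Since $\Theta$ is bounded, the amplitudes $g$ are bounded and the $\varphi_i$ are bounded in $C^2$. Projecting the boundary conditions onto the fast subspace shows that the amplitudes at $x_0$ and $x_3$ are exponentially small. Let $g$ and $g'$ be the room and door amplitudes at $x_1$. The transmission conditions there read
\[
\varphi_1\one+g=\varphi_2\one+g'+O(\delta),\qquad
\sqrt\delta\,\varphi_1'\one+X^{1/2}g=\kappa\big(\sqrt\delta\,\varphi_2'\one-Y^{1/2}g'\big)+O(\delta).
\]
Because $Y^{1/2}\one=0$, they imply
\begin{equation}\label{eq:cell}
Lg=\sqrt\delta\,\big(\varphi_2'(x_1)\kappa-\varphi_1'(x_1)\big)\one+O(\delta).
\end{equation}
We have $\varpi g=0$ and $\ker L=\R\one$. Thus $g$, $g'$, and $(\varphi_1-\varphi_2)(x_1)$ are $O(\sqrt\delta)$. Multiplying \eqref{eq:cell} by $\boldsymbol\pi$ gives $\varphi_1'(x_1)=m\varphi_2'(x_1)+O(\sqrt\delta)$. The same argument applies at $x_2$, and \eqref{eq:Theta} follows.

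Every limit point of $(\varphi_1,\varphi_2,\varphi_3)$ solves the Laplace-transformed unswitched problem, which has a unique solution. So the Laplace transforms converge. Together with $|\theta|\le C(1+t)$, this gives the weak convergence.
\end{proof}

The steady state of the unswitched problem has slope $-1$ in the rooms and $-1/m$ in the door. Hence $y_1^m(t)\to\text{const}+(x_2-x_1)/m$ as $t\to\infty$, with a constant that is independent of $m$. Put $\cY^m(t):=\int_0^ty_1^m$. This function is analytic for $t>0$, so
\begin{equation}\label{eq:distinct}
m\ne m'\quad\Longrightarrow\quad\cY^m\not\equiv\cY^{m'}\ \text{ on }(0,T).
\end{equation}

\subsection{Dependence on the switching law}
For $z>0$, let $M(z)$ be the weighted mean of $\kappa_1$ and $\kappa_2$ with weights
\[
\frac{\omega}{1+z\zeta_1}\quad\text{and}\quad\frac{1-\omega}{1+z\zeta_2},
\qquad\text{and put}\quad z_0:=\sqrt{a_1a_2/\bar a}.
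\]
If $\kappa_1\ne\kappa_2$ and $\zeta_1\ne\zeta_2$, then $M$ is strictly monotone. The \emph{three-cycle} is the generator with $(Xg)_i=g_i-g_{i+1}$, indices modulo three. For three phases, the Cayley--Hamilton theorem on the range of $Y$ gives
\begin{equation}\label{eq:sqrt}
Y^{1/2}=\frac{Y+d\,(I-\one\varpi a/\bar a)}{\sqrt{\operatorname{tr}Y+2d}},
\end{equation}
where $d>0$ and $d^2$ is the product of the nonzero eigenvalues. For the three-cycle, $d^2=3\bar a/\det a$. Setting $a=I$ gives $X^{1/2}$.

\begin{proposition}[Two explicit laws]\label{prop:explicit}
\leavevmode
\begin{enumerate}
\item[(i)] For a law with one phase per mode, $m=M(z_0)$.
\item[(ii)] For the three-cycle with modes $(1,1,2)$, we have $\omega=2/3$ and
\[
m=M\Big(z_0\,\frac{\vartheta+e_1}{1+\vartheta e_1}\Big),\qquad
\vartheta:=\frac{(1+\nu)\,s(1)}{2s(\nu)},
\]
where $\nu:=\sqrt{\bar a/a_2}$ and $s(\nu):=(\frac32+2\sqrt3\,\nu+\frac32\nu^2)^{1/2}$. If $a_1\ne a_2$, then $\vartheta>1$.
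\end{enumerate}
\end{proposition}
\begin{proof}
In (i), $X$ and $Y$ have rank one and $\operatorname{tr}Y=z_0^{-2}\operatorname{tr}X$. Thus $L$ is a multiple of $(I+z_0\zeta)X$, and $\boldsymbol\pi$ is proportional to $\varpi(I+z_0\zeta)^{-1}$.

In (ii), formula \eqref{eq:sqrt} becomes
\[
X^{1/2}=\frac{X+\sqrt3(I-\one\varpi)}{s(1)},\qquad
Y^{1/2}=\frac{a_1Y+\sqrt3\,\nu(I-\one\varpi a/\bar a)}{\sqrt{a_1}\,s(\nu)}.
\]
Set $P:=1/s(1)+e_1/s(\nu)$, $R:=\sqrt3\,(1/s(1)+e_1\nu/s(\nu))$, and $g:=(2P+R,\,P+R,\,0)^\T$. Then
\[
(Lg)_1-(Lg)_2=P(g_1-2g_2)+R(g_1-g_2)=0 .
\]
Using $s(1)^2=\sqrt3(2+\sqrt3)$, we compute
\begin{align*}
U&:=-(X^{1/2}g)_3=\frac{1}{s(1)}\Big(g_1+\frac{g_1+g_2}{\sqrt3}\Big)=\frac2{\sqrt3}(1+\vartheta e_1),\\
V&:=-a_2(Y^{1/2}g)_3=\frac{z_0}{s(\nu)}\Big(\nu g_1+\frac{g_1+g_2}{\sqrt3}\Big)=\frac{2z_0}{\sqrt3}(\vartheta+e_1).
\end{align*}
The identities $\varpi X^{1/2}=0$ and $\varpi aY^{1/2}=0$ now give $(Lg)_1=(Lg)_2=\frac12(U+\zeta_1V)$, while $(Lg)_3=-(U+\zeta_2V)$. From $\boldsymbol\pi Lg=0$ we obtain $m=M(V/U)$. Finally,
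$(1+\nu)^2s(1)^2-4s(\nu)^2=(2\sqrt3-3)(1-\nu)^2$, and $\nu=1$ only if $a_1=a_2$.
\end{proof}

The two formulas agree when $e_1=1$. To cover the case $e_1=e_2=1$, we use switching on two time scales, in the spirit of reiterated homogenization \cite{BLP}.

\begin{lemma}[Reiteration]\label{lem:reit}
Let $Q_b$ be finitely many switching laws with data $\varpi_b,\bar a_b,m_b$. Let $\hat Q$ be an irreducible generator on their index set with stationary distribution $\hat\varpi$. Define $Q^\eta$ by the diagonal blocks $\eta^{-1}Q_b+\hat Q_{bb}I$ and the off-diagonal blocks $\hat Q_{bb'}\one\varpi_{b'}$. Then $Q^\eta$ has the stationary distribution $(\hat\varpi_b\varpi_b)_b$. As $\eta\to0$, its effective conductivity tends to that of $\hat Q$ with conductivities $m_b$ and diffusivities $\bar a_b$.
\end{lemma}
\begin{proof}
The first claim follows by multiplication. Let $H$ map a vector indexed by $b$ to the corresponding blockwise constant vector. Write $\eta Y^\eta=Y_{\rm f}+\eta Y_0$ with $Y_{\rm f}=\diag(Y_b)$. The zero eigenvalue of $Y_{\rm f}$ is semisimple with eigenprojection $\Pi=\diag(\one\varpi_ba/\bar a_b)$, and $\Pi Y_0H=H\hat Y$.

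By \cite[Ch.~II]{Ka}, the total projection for the eigenvalues of $\eta Y^\eta$ near zero is $\Pi^\eta=\Pi+O(\eta)$, and $Y^\eta\Pi^\eta\to\Pi Y_0\Pi$. Zero is a simple eigenvalue of both $Y^\eta$ and $\hat Y$, so the square roots converge on the range of $\Pi^\eta$. On the complementary subspace $(Y^\eta)^{1/2}=O(\eta^{-1/2})$, whereas $(I-\Pi^\eta)H=O(\eta)$. Therefore
\[
\sqrt\eta\,(Y^\eta)^{1/2}\to Y_{\rm f}^{1/2},\qquad (Y^\eta)^{1/2}H\to H\hat Y^{1/2},
\]
and likewise for $X^\eta$. By the first limit, every limit point of $\boldsymbol\pi^\eta$ has the form $(\hat\pi_b\boldsymbol\pi_b)_b$. By the second, $\boldsymbol\pi^\eta L^\eta H=0$ becomes $\hat\pi(\hat X^{1/2}+\diag(m_b)\hat Y^{1/2})=0$. Hence $m^\eta\to\sum_b\hat\pi_bm_b$, as claimed.
\end{proof}

\begin{theorem}[The duty ratio does not determine the conductivity]\label{thm:pattern}
If $\cD\ne0$, there are two switching laws with positive off-diagonal rates, the same duty ratio, and different effective conductivities.
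\end{theorem}
\begin{proof}
Replacing $Q$ by $Q+\eta(\one\varpi-I)$ preserves $\varpi$ and changes $m$ continuously, so we may ignore the positivity requirement. If $(e_1,e_2)\ne(1,1)$, label the modes so that $e_1\ne1$. Then $\vartheta+e_1-(1+\vartheta e_1)=(\vartheta-1)(1-e_1)\ne0$, and the two laws of Proposition~\ref{prop:explicit} with $\omega=2/3$ have the required property.

Now let $e_1=e_2=1$, so that $a_j=\kappa_j^2$ and $\zeta_j=1/\kappa_j$. For $\omega=1/2$, Proposition~\ref{prop:explicit}(i) simplifies to $m=\bar k:=\sqrt{(a_1+a_2)/2}$. Apply Lemma~\ref{lem:reit} to the three-cycle whose blocks are mode~1, mode~2, and this two-phase law. The duty ratio is again $1/2$. The blocks have the distinct conductivities $(k_1,k_2,k_3)=(\kappa_1,\kappa_2,\bar k)$ and the diffusivities $k_i^2$, whose mean is $\bar k^2$. It suffices to show that this three-cycle has $m\ne\bar k$.

Put $\beta:=1/\sqrt3$. By \eqref{eq:sqrt}, for distinct $i,j,l$,
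\[
-L_{ij}=\frac{Q_{ij}+\beta}{s}+\frac1{s'}\Big(\frac{Q_{ij}}{k_i}+\frac{\beta k_j}{\bar kk_l}\Big)
\]
with some $s,s'>0$. By the Markov chain tree theorem, $\boldsymbol\pi_i$ is proportional to the principal minor $L_{ji}L_{li}+L_{jl}L_{li}+L_{lj}L_{ji}$. The corresponding minors of $X^{1/2}$ and $\kappa Y^{1/2}$ are $\beta$ and $\beta k_i/\bar k$. The minor of $L$ therefore equals $\beta+\beta k_i/\bar k+T_i/(ss')$, where for $(j,l)=(i+1,i+2)$ the mixed term is
\[
T_i=(1+2\beta)\Big(\frac1{k_l}+\frac{\beta k_i}{\bar kk_j}+\frac{\beta k_i}{\bar kk_l}\Big)
+(1+\beta)\Big(\frac1{k_j}+\frac{\beta k_l}{\bar kk_i}\Big)+\frac{\beta^2k_j}{\bar kk_i}.
\]
We have $\sum_i(k_i-\bar k)(1+k_i/\bar k)=0$. In $\sum_i(k_i-\bar k)T_i$, the terms carrying a factor $\bar k^{\pm1}$ cancel because $3\beta^2=1$ and $\sum_ik_i^2=3\bar k^2$. What remains is
\[
\beta\sum_i\Big(\frac{k_{i+1}}{k_i}-\frac{k_i}{k_{i+1}}\Big)
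=-\beta\,\frac{(k_1-k_2)(k_2-k_3)(k_3-k_1)}{k_1k_2k_3}\ne0 .
\]
Hence $m-\bar k=\sum_i\boldsymbol\pi_i(k_i-\bar k)\ne0$.
\end{proof}

\section{Lower bounds for all reduced models}\label{sec:lower}
In this section $u\equiv1$, and we put $\cY(t):=\int_0^ty_1$ and $\tilde\cY(t):=\int_0^t\tilde y_1$. For $t\le T$,
\begin{equation}\label{eq:CS}
|\cY(t)-\tilde\cY(t)|\le\sqrt T\,\|(G_\sigma-\tilde G_\sigma)1\| .
\end{equation}
The augmented state $z=(\tilde x,1,\tilde\cY)\in\R^{r+2}$ solves a homogeneous system $\dot z=F_\sigma z$ with jump matrices $K_{12}$ and $K_{21}$.

\subsection{Arbitrary switching}
\begin{lemma}[A ROM sees only the duty ratio]\label{lem:blind}
Suppose that $\sup_{\sigma\in\cP}\|\tilde G_\sigma1\|<\infty$. For every switching law with positive off-diagonal rates and $0<\omega<1$, the mean $\E\tilde\cY$ converges weakly in $L^2(0,T)$ as $\delta\to0$. The limit depends on the law only through $\omega$.
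\end{lemma}
\begin{proof}
A \emph{word} is a finite sequence of alternating modes with nonnegative dwell times. By hypothesis and continuity, $\tilde\cY$ is bounded on the words of duration at most $T$.

We first pass to a minimal realization in the usual way. In mode $j$, restrict to the span of the states reached by words ending in $j$, and factor out the states for which every continuation gives $\tilde\cY=0$. Denote the resulting initial vectors by $b_j$. The states are analytic in the dwell times. Hence each state space is spanned by finitely many words of duration at most $T/3$, and its points are separated by finitely many continuations of duration at most $T/3$. Inserting a third word between the two shows that all transition matrices of duration at most $T/3$ are uniformly bounded. Those of duration $t$ therefore grow at most exponentially in $t$, uniformly in the word.

In particular, the words of duration zero show that $\left[\begin{smallmatrix}0&K_{12}\\K_{21}&0\end{smallmatrix}\right]$ is power bounded. It is thus a contraction for some inner product. Averaging this inner product with its image under $\diag(I,-I)$ makes it block diagonal. We obtain Euclidean norms in which $K_{12}$ and $K_{21}$ are contractions.

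Index $F$, $K$, and $b$ by phases through their modes. For large $p$, the Laplace transforms $Z_k$ of $\E[z(t)\mid\text{phase $k$ at time $t$}]$ are bounded uniformly in $\delta$ and satisfy
\begin{equation}\label{eq:Z}
(p-F_k)Z_k-b_k=\delta^{-1}\sum_lQ_{kl}K_{kl}Z_l .
\end{equation}
At a limit point for $\delta\to0$, each $Z_k$ is a convex combination with positive weights of the vectors $K_{kl}Z_l$, $l\ne k$. Choose $k$ with $|Z_k|$ maximal. Strict convexity gives $K_{kl}Z_l=Z_k$ for all $l$. Hence all the norms are maximal, and the same identity holds for every $k$. The limit thus takes one value $Z^{(j)}$ per mode, with $Z^{(2)}=K_{21}Z^{(1)}$ and $Z^{(1)}=K_{12}K_{21}Z^{(1)}$.

Let $q_1$ be any row vector with $q_1K_{12}K_{21}=q_1$, and put $q_2:=q_1K_{12}$. Multiply \eqref{eq:Z} by $\varpi_kq_{\text{mode}(k)}$ and sum over $k$. The right-hand side vanishes because $\varpi Q=0$. In the limit,
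\[
p\,q_1Z^{(1)}=\omega\,q_1(F_1Z^{(1)}+b_1)+(1-\omega)\,q_2(F_2K_{21}Z^{(1)}+b_2).
\]
The pairing between the left and right fixed vectors of a power bounded matrix is nondegenerate. For large $p$ these equations therefore determine $Z^{(1)}$, and they involve the law only through $\omega$. Convergence of the Laplace transforms and the exponential bound give the claim.
\end{proof}

\begin{theorem}[Error floor]\label{thm:floor}
Let $\cD\ne0$. There is $c_0>0$ such that every ROM \eqref{eq:rom}, of any order, satisfies
\[
\sup_{\sigma\in\cP}\|(G_\sigma-\tilde G_\sigma)1\|\ge c_0 .
\]
In particular, $\cE(r,\infty)\ge c_0/\sqrt T$ for all $r$.
\end{theorem}
\begin{proof}
Let $m\ne m'$ belong to the two laws of Theorem~\ref{thm:pattern}. Denote the supremum by $\varepsilon$ and assume that it is finite. By \eqref{eq:apriori} and Lemma~\ref{lem:blind}, $\E\tilde\cY$ has the same weak limit under both laws. By Proposition~\ref{prop:hom} and \eqref{eq:CS}, this limit is within $\sqrt T\varepsilon$ of both $\cY^m$ and $\cY^{m'}$ almost everywhere. Hence
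\begin{equation}\label{eq:c0}
\varepsilon\ge c_0:=\frac1{2\sqrt T}\max_{t\le T}|\cY^m(t)-\cY^{m'}(t)|,
\end{equation}
which is positive by \eqref{eq:distinct}.
\end{proof}

\begin{remark}[Size of the floor]
We have not optimized $c_0$, and the laws of Proposition~\ref{prop:explicit} give a small value for moderate contrasts. The floor can, however, be comparable to the response itself. Take $\zeta_1=\kappa_1=\epsilon^2$, $\zeta_2=\epsilon^{-2}$, and $\kappa_2=1$, with $\epsilon$ small. Proposition~\ref{prop:explicit}(i) gives $m\asymp\epsilon$ for $\omega=(1+\epsilon)/2$. For $\omega=\epsilon$ it gives $m\asymp\epsilon^{1/2}$ and $\bar a\asymp\epsilon$. Mixing the latter law with mode~1 in equal parts yields the duty ratio $(1+\epsilon)/2$ again, but Lemma~\ref{lem:reit} and the same formula give $m'\asymp\epsilon^{1/2}$. The two steady temperatures of the first room differ by a factor of order $\epsilon^{-1/2}$. For large $T$, the root-mean-square error guaranteed by \eqref{eq:c0} is then almost half of the larger one.
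\end{remark}

\subsection{Signals with a bounded number of switches}
In Lemma~\ref{lem:blind} the switching rate depends on the ROM. We now construct signals whose rate is bounded in terms of its order alone. The idea is to perturb two dwell-time distributions so that the ROM has exactly the same mean transition matrix under both. This adapts the matching of moments used for minimax lower bounds in statistics \cite{LNS}.

Let $\mu_2$ be the exponential distribution with mean $1$. Let $\mu_1$ be either the exponential distribution with mean $2$ or the distribution of a sum of two independent samples of $\mu_2$. These are the dwell-time distributions of the two laws of Proposition~\ref{prop:explicit} with $\omega=2/3$. Let $m$ be the corresponding effective conductivity.

\begin{lemma}[Robustness of the limit]\label{lem:robust}
Let $\delta\to0$ along a sequence, and let $\mu_j^\delta$ be probability measures on $(0,\infty)$ with
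\[
\Delta:=\sum_{j=1}^2\int(1+s)\dd|\mu_j^\delta-\mu_j|(s)\to0 .
\]
Let the signal start in mode~1 with probability $2/3$ and have independent dwell times $\delta s$, with $s\sim\mu_j^\delta$ in mode $j$. Then $\E\cY(t)\to\cY^m(t)$ for every $t$.
\end{lemma}
\begin{proof}
It suffices to prove convergence of the Laplace transforms, so fix $p>0$. For the stationary Markov signal, define
\[
V_j:=\delta\,\E\sum_{t_n}e^{-pt_n}v^\circ(t_n),\qquad P_j:=\int e^{-p\delta s}S_j(\delta s)\dd\mu_j(s),
\]
where the sum runs over the switches into mode $j$. Define $V_j^\delta$ and $P_j^\delta$ in the same way for the perturbed signal. For both signals, $\delta\,\E\sum e^{-pt_n}\to1/(3p)$. Let $j'$ be the mode other than $j$, and let $(\omega_1,\omega_2)=(2/3,1/3)$. Duhamel's formula on each dwell interval and strong continuity give
\[
V_{j'}=P_jV_j+\delta\omega_j(\ell''/p-\ell)+o(\delta)\quad\text{in }C(\bar\Omega).
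\]
The same relation holds for $V^\delta$ and $P^\delta$. The differences $D_j:=V_j^\delta-V_j$ thus satisfy
\begin{equation}\label{eq:renew}
D_{j'}=P_j^\delta D_j+\int\big(e^{-p\delta s}S_j(\delta s)V_j-V_j\big)\dd(\mu_j^\delta-\mu_j)(s)+o(\delta).
\end{equation}
The Laplace transform of $\E\,\cC v^\circ$ is $\sum_j\int\delta^{-1}\int_0^{\delta s}e^{-pt}\cC S_j(t)V_j\dd t\dd\mu_j(s)+o(1)$, and similarly for the perturbed signal. By Proposition~\ref{prop:hom}, it remains to show that $\|D_j\|_\infty\to0$.

For $h>0$ put $b_h:=\chi_0\,he^{-\varrho/h}$. If $h\le1$, then $b_h''=h^{-2}b_h+O(1)$ in the layers, and $\kappa b_h'$ drops by $1+\kappa_j$ at each interface. The function $V_j$ is a fixed linear combination of the functions $\Theta_k-\ell/p$. By \eqref{eq:Theta}, there is $h_0=C\sqrt\delta\ge\sqrt\delta$ with $|V_j|+|V_j'|\le C$ and $|V_j''|\le C(1+h_0^{-2}b_{h_0})$. We claim that for every $h\ge h_0$ there is a function $W_h$ such that, for $j=1,2$,
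\begin{gather}
|e^{-pt}S_j(t)V_j-V_j|\le C(h^2+b_h)\qquad\text{for }t\le h^2,\label{eq:cl1}\\
0\le W_h\le Ch^2/\delta,\qquad W_h-P_j^\delta W_h\ge h^2+b_h.\label{eq:cl2}
\end{gather}
Since $1-P_j^\delta1\ge c\delta$, both claims are immediate for $h\ge1$. Let $h<1$.

The function $S_j(t)V_j-V_j$ starts from zero, has a source bounded by $C|V_j''|$, and has bounded flux jumps. For $t\le h^2$, the maximum principle bounds its modulus by
\[
C_3t+C_2e^{Ct/h^2}b_h-C_1b_{h_0}.
\]
Here $C$ exceeds all diffusivities, $C_1$ is chosen to absorb the source, then $C_2>C_1$ to absorb the flux jumps, and then $C_3$ to absorb the bounded remainders. This proves \eqref{eq:cl1}.

For \eqref{eq:cl2}, note that $\tilde b_h:=\chi_0h/\cosh(\varrho/h)$ lies between $b_h$ and $2b_h$, has zero slope at the interfaces, and satisfies $\tilde b_h''\ge-h^{-2}\tilde b_h-C$. Comparison with $e^{-Ct/h^2}\tilde b_h-Ct$ gives $S_j(t)b_h\ge cb_h-Ct$ for $t\le\delta$. The bounded function $U_h:=-\chi_0(\varrho+he^{-\varrho/h})$ also has zero slope at the interfaces. It thus lies in the domains of $A_1$ and $A_2$, and $(p-A_j)U_h\ge ch^{-2}b_h-C$. Consequently,
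\[
U_h-P_j^\delta U_h=\int\!\!\int_0^{\delta s}e^{-pt}S_j(t)(p-A_j)U_h\dd t\dd\mu_j^\delta(s)\ge c\delta h^{-2}b_h-C\delta .
\]
Hence $W_h:=\delta^{-1}h^2(C_4U_h+C_5)$ satisfies \eqref{eq:cl2} for suitable constants.

Finally, put $h(s):=h_0\sqrt{1+s}$ and
\[
W:=C\sum_j\int W_{h(s)}\dd|\mu_j^\delta-\mu_j|(s)+o(1),
\]
where the last term is a positive constant. By \eqref{eq:renew}--\eqref{eq:cl2}, we can arrange that $|D_{j'}|-W\le P_j^\delta(|D_j|-W)$. The operators $P_j^\delta$ are positive strict contractions, so $|D_j|\le W\le C\Delta+o(1)$.
\end{proof}

For a compactly supported function, write $\hat\varphi(z):=\int e^{zs}\varphi(s)\dd s$.

\begin{lemma}[Annihilating exponentials]\label{lem:annih}
Let $\varphi\in L^1(0,\infty)$ be real with bounded support and $\int\varphi=\int s\varphi=0$, and let $R$ be sufficiently large. Let $z_1,\dots,z_n,z_1',\dots,z'_{n'}$ be a list of complex numbers, invariant under conjugation, with $|z_k|\le R^{-k}$ and $|z_k'|\ge R^k$. Then there is a real function $\psi$, supported in $[0,C_\varphi R^n]$, such that $\int\psi=0$, $\hat\psi$ vanishes on the list with multiplicities, and
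\[
\int(1+s)|\psi-\varphi|\dd s\le\eta_\varphi(R).
\]
Here $C_\varphi$ and $\eta_\varphi$ do not depend on the list, and $\eta_\varphi(R)\to0$ as $R\to\infty$.
\end{lemma}
\begin{proof}
Fix a smooth probability density $\rho$ with support in $(0,1)$, and put $\rho_h:=h^{-1}\rho(\cdot/h)$. For $k\le n'$ and $h=R^{-k/2}$, the function $\rho_h+\rho_h'/z_k'$ has the transform $\hat\rho(hz)(1-z/z_k')$, and $\|\rho_h'/z_k'\|_1\le CR^{-k/2}$. The convolution of all these functions is supported in $[0,CR^{-1/2}]$ and is within $CR^{-1/2}$ of a probability measure in total variation. Convolving it with $\varphi$ gives a function $\varphi_0$ that tends to $\varphi$ in $L^1$ as $R\to\infty$, uniformly in the list. By the moment conditions, $\varphi_0=\Psi_0''$ with $\Psi_0$ compactly supported and $\|\Psi_0\|_1\le C_\varphi$.

For $k=1,\dots,n$, define
\[
\varphi_k:=\varphi_{k-1}-\frac{\rho_{R^k}*\varphi_{k-1}}{\hat\rho(R^kz_k)}.
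\]
The denominator has modulus at least $e^{-1}\cos1$. Each step multiplies the transform by an entire function that vanishes at $z_k$. By induction, $\varphi_k=\Psi_k''$ with $\|\Psi_k\|_1\le C_\varphi C^k$ and support in $[0,C_\varphi R^k]$. Moving both derivatives onto $\rho_{R^k}$ gives $\|\varphi_k-\varphi_{k-1}\|_1\le C_\varphi C^kR^{-2k}$. The weighted norms of these increments sum to at most $C_\varphi\sum_{k\ge1}(C/R)^k$. Take $\psi:=\operatorname{Re}\varphi_n$.
\end{proof}

\begin{theorem}[Logarithmic lower bound on the order]\label{thm:lowerN}
Let $\cD\ne0$ and $(e_1,e_2)\ne(1,1)$. There are $c_1>0$ and $C>1$ such that, whenever $N\ge C^r$, every ROM of order $r$ satisfies
\[
\sup_{\sigma\in\cP_N}\|(G_\sigma-\tilde G_\sigma)1\|\ge c_1 .
\]
\end{theorem}
\begin{proof}
Label the modes so that $e_1\ne1$. The two choices of $\mu_1$ then have different effective conductivities $m$ and $m'$. By \eqref{eq:distinct}, we can choose $t_*\in(0,T)$ and $c_1>0$ with $|\cY^m(t_*)-\cY^{m'}(t_*)|=3c_1\sqrt T$. If the claim fails, there is a sequence of ROMs with errors below $c_1$ on $\cP_N$ and with $(\log N)/r\to\infty$. All limits below are taken along this sequence. Put $n:=r+2$ and $R:=N^{1/(25n)}\to\infty$.

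\emph{Step 1: a time scale that avoids the spectrum.}
Consider the at most $n$ points $-\log_R|z|$, where $z$ runs through the nonzero eigenvalues of $F_1$ with multiplicity. Call $\xi\in\R$ bad if, for some integer $k\ge1$, the interval $(\xi-k,\xi+k)$ contains at least $k$ of these points. Disjoint intervals of this kind have total length at most $2n$. By Vitali's covering lemma, the bad set has measure at most $6n$. Since $\frac14\log_RN>6n$, there is $\delta\in[N^{-1/2},N^{-1/4}]$ such that $\log_R\delta$ is not bad. The $k$th point on either side of $\log_R\delta$ is then at distance at least $k$. The eigenvalues of $\delta F_1$ therefore form a list as in Lemma~\ref{lem:annih}, with the zero eigenvalues placed last among the $z_k$.

\emph{Step 2: two distributions with the same ROM transition.}
Approximate the two choices of $\mu_1$ in $L^1((1+s)\dd s)$ by probability densities $f$ and $\check f$ with bounded support and mean $2$. Apply Lemma~\ref{lem:annih} to $\varphi:=f-\check f$. We have $R^n=N^{1/25}$ and $\delta^{-1/2}\ge N^{1/8}$. We can thus let the approximations improve so slowly that $\eta_\varphi(R)\to0$ and all supports lie in $[0,\delta^{-1/2}]$.

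The nonnegative functions $f+(\psi-\varphi)^+$ and $\check f+(\psi-\varphi)^-$ have the same mass, and their difference is $\psi$. Normalizing them gives probability measures $\mu_1^\delta$ and $\check\mu_1^\delta$ with
\begin{equation}\label{eq:match}
\int e^{\delta sF_1}\dd\mu_1^\delta(s)=\int e^{\delta sF_1}\dd\check\mu_1^\delta(s).
\end{equation}
Let $\mu_2^\delta$ be $\mu_2$ conditioned on $[0,\delta^{-1/2}]$. Lemma~\ref{lem:robust} applies to both resulting random signals.

\emph{Step 3: comparison.}
Stop the signal after $2\lfloor t_*/(3\delta)\rfloor\le N$ dwell intervals, at the random time $t^\delta$. The dwell times are independent and at most $\sqrt\delta$, and their means add up to $t_*+o(1)$. Hence $t^\delta\to t_*$ in probability. The variable $\Phi:=\tilde\cY(t^\delta)\,1_{\{t^\delta\le T\}}$ is uniformly bounded by \eqref{eq:CS}. Since $\cY$ is uniformly Lipschitz on $[0,T]$, Lemma~\ref{lem:robust} shows that the two expectations of $\Phi$ are within $c_1\sqrt T+o(1)$ of $\cY^m(t_*)$ and $\cY^{m'}(t_*)$, respectively.

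Now use Lindeberg's device and replace $\mu_1^\delta$ by $\check\mu_1^\delta$ in one interval at a time. Condition on the initial mode and on all other dwell times. If their sum is at most $T-\sqrt\delta$, then $\Phi$ is a linear functional of $e^{\delta sF_1}$, and by \eqref{eq:match} the replacement has no effect. By Bernstein's inequality, the complementary event has probability at most $\exp(-c\delta^{-1/2})$. The two expectations of $\Phi$ thus differ by at most $C\delta^{-1}\exp(-c\delta^{-1/2})\to0$. This contradicts the choice of $c_1$.
\end{proof}

\section{Construction of reduced models}\label{sec:upper}
All ROMs in this section have identity state transitions. They are built from time-invariant blocks, which we reduce by the standard quadrature of the inverse Laplace transform. Let $\mathcal S:=1+\{z:|\arg z|\le3\pi/4\}$.

\begin{lemma}[Time-invariant blocks]\label{lem:quad}
Let $H$ be a transfer function with values in a Hilbert space that is holomorphic near $\mathcal S$, real for real arguments, and satisfies $\|H(p)\|\le M|p|^{-1/2}$ on $\mathcal S$. For each $n\ge1$ there is a system with $O(n^2)$ states and no feedthrough whose impulse response differs from that of $H$ by at most $CMe^{-cn}$ in $L^1(0,T)$.
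\end{lemma}
\begin{proof}
With $p=1+e^{s+5\pi\mathrm i/8}$, the impulse response is $\pi^{-1}\operatorname{Im}\int_\R e^{pt}H(p)(p-1)\dd s$. The integrand is holomorphic for $|\operatorname{Im}s|\le\pi/16$ and bounded there by
\[
CM\min\{e^{\operatorname{Re}s},e^{\operatorname{Re}s/2}\}\exp(-cte^{\operatorname{Re}s}).
\]
The trapezoidal rule with step $1/n$ therefore has error at most $CMt^{-1/2}e^{-cn}$; see \cite[Sec.~5]{TW}. The $L^1(0,T)$ norm of the integrand is at most $CMe^{-|s|/2}$, so the nodes with $|s|>n$ may be dropped. What remains is a real sum of $O(n^2)$ exponentials.
\end{proof}

\subsection{Signals with a bounded number of switches}
\begin{theorem}[Upper bound for $N$ switches]\label{thm:upperN}
For all positive door coefficients and all $r\geq1$, $N\geq0$,
\[
\cE(r,N)\le C(N+1)e^{-c\sqrt r}.
\]
\end{theorem}
\begin{proof}
\emph{Step 1: a monotone interface condition.}
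Let $h>0$ be small. For $i=1,2$, let $x_i^{\rm r}$ and $x_i^{\rm d}$ be the points at distance $h$ from $x_i$ in the room and in the door. Replace the continuity of the flux by
\begin{equation}\label{eq:avg}
\theta^h(t,x_i)=(\mathcal M_i\theta^h)(t):=\frac{\theta^h(t,x_i^{\rm r})+\kappa_{\sigma(t)}\theta^h(t,x_i^{\rm d})}{1+\kappa_{\sigma(t)}}.
\end{equation}
Solve the three layer problems with Dirichlet data $g=(g_1,g_2)$ at the interfaces. Each of them is time invariant, the door in the clock $\int_0^ta_\sigma$. Their transfer functions are quotients of hyperbolic functions of $\sqrt p$ with poles on the negative axis. On $\mathcal S$, those from $(g,u)$ to the four point values are $O(e^{-ch\sqrt{|p|}})$, and those to the room means are $O(|p|^{-1/2})$. Thus \eqref{eq:avg} is a Volterra equation
\[
g^h=\cK g^h+\mathcal Fu,
\]
where $\cK$ has a nonnegative kernel bounded by $Ch^{-2}$.

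We use the following comparison principle. Let $W$ be a layerwise supersolution with $W(0)\ge0$. Suppose that, for almost every $t$ and each $i$, either $W(t,x_i)\ge0$ or $W(t,x_i)\ge\mathcal M_iW(t)$. Then the negative part $z$ of its traces satisfies $z\le\cK z$, and so $z=0$.

The function $B_*:=C(1+t)-\chi_0\varrho$ is a nonnegative layerwise supersolution with $B_*(t,x_i)-\mathcal M_iB_*(t)=h$. Hence $(I-\cK)^{-1}$ has norm at most $C/h$ on $L^\infty$. The identity $(I-\cK)^{-1}=I+(I-\cK)^{-1}\cK$ then gives
\begin{equation}\label{eq:resolvent}
\|(I-\cK)^{-1}\|_{L^2\to L^2}\le Ch^{-3}.
\end{equation}
Comparing $\theta^h-\chi w$ with $\pm t\sup|f|$ also shows that $|g^h|\le C\|u\|$.

\emph{Step 2: consistency.}
Let $t_0=0$, let $t_1,t_2,\dots$ be the switching times, and put $\tau:=h^{1/2}$. The spectral theorem and the embedding $H^1\subset L^\infty$ give $\|A_jS_j(s)\|_{L^2\to L^\infty}\le Cs^{-3/2}$. By \eqref{eq:lift} and \eqref{eq:apriori}, $|v_{xx}|\le C\tau^{-3/2}\|u\|$ outside the windows $(t_k,t_k+\tau]$. Taylor expansion and the continuity of the flux show that, at such times, $\theta$ satisfies \eqref{eq:avg} up to $Ch^{5/4}\|u\|$.

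For the windows we use a Gaussian barrier. Choose a smooth function $\phi$ that equals $\varrho^2$ near the interfaces, is positive elsewhere, and is constant near $x_0$ and $x_3$. With $s:=t-t_k+\tau$, put
\[
B_k:=1_{\{t>t_k\}}\,e^{C_1t}\,(\tau/s)^\alpha\exp\big(-\phi/(\Lambda s)\big).
\]
If $a$ is the local diffusivity, then for $t>t_k$
\[
\frac{(\partial_t-a\partial_x^2)B_k}{B_k}=C_1+\frac{a\phi''-\alpha\Lambda}{\Lambda s}+\frac{\Lambda\phi-a\phi'^2}{\Lambda^2s^2}.
\]
Choose $\Lambda$ so that $2a\phi'^2\le\Lambda\phi$, and then $\alpha\in(0,1/4]$ so that $\alpha\Lambda\le2a$. The right-hand side is then nonnegative near the interfaces. Elsewhere $\phi\ge c$, and it is nonnegative for large $C_1$. Thus $B_k$ is a layerwise supersolution. It is maximal at the interfaces, where it is at least $2^{-\alpha}$ during the $k$th window.

Apply the comparison principle to $C\|u\|(h^{1/4}B_*+\sum_kB_k)\pm(\theta-\theta^h)$. The first alternative holds inside the windows, and the second holds outside. If $g$ denotes the exact traces, we conclude that
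\[
\|y-y^h\|\le C\|g-g^h\|\le C(N+1)h^{\alpha/2}\|u\|.
\]

\emph{Step 3: reduction of the layers.}
Apply Lemma~\ref{lem:quad} to all layer transfer functions, with $M=C/h$ and $n=O(\log(1/h))$ so large that the kernel errors are at most $h^8$. Running the door block in its own clock amounts to multiplying its system and input matrices by $a_\sigma$. This time change is uniformly bi-Lipschitz. Equation \eqref{eq:avg} expresses the traces as a mode-dependent linear function of the states. The interconnection is therefore a ROM of order $O(\log^2(1/h))$. By \eqref{eq:resolvent} and a Neumann series, its output differs from $y^h$ by at most $Ch\|u\|$. The choice $h=e^{-c\sqrt r}$ proves the claim for large $r$. For the remaining $r$, use the zero model and \eqref{eq:apriori}.
\end{proof}

\subsection{Arbitrary switching}
\begin{theorem}[Uniform convergence for $\cD=0$]\label{thm:exceptional}
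If $\cD=0$, then $\cE(r,\infty)\le Ce^{-c\sqrt r}$ for all $r\ge1$.
\end{theorem}
\begin{proof}
As before, it suffices to consider large $r$.

\emph{Case $a_1=a_2$.}
Stretch the door by the factor $a_1^{-1/2}$. Then $\theta$ solves the standard heat equation in all layers, and at each interface its slope on the room side is $e_\sigma$ times its slope on the door side. Represent $\theta$ by the heat kernel of the whole stretched interval, with the point source $u$ at the left end and point sources $q_1,q_2$ at the interfaces. The left and right slopes at interface $i$ are $H_i\pm q_i/2$, where $H=k*(u,q)$ collects the averaged slopes. The free-space heat kernel does not contribute to the averaged slope at its own source. The transfer function of $k$ is thus $O(e^{-c\sqrt{|p|}})$ on $\mathcal S$, and $k$ is bounded on $(0,T)$. The transmission conditions become
\[
q_1=2\,\frac{e_\sigma-1}{e_\sigma+1}\,H_1,\qquad q_2=-2\,\frac{e_\sigma-1}{e_\sigma+1}\,H_2 .
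\]
By Gronwall's lemma, the resolvent of this Volterra equation is bounded on $L^2(0,T)$ uniformly in $\sigma$. Apply Lemma~\ref{lem:quad} to $k$ and to the map $(u,q)\mapsto y$, whose transfer function is $O(|p|^{-1})$. This gives order $O(n^2)$ and error $O(e^{-cn})$.

\emph{Cases $\zeta_1=\zeta_2$ and $\kappa_1=\kappa_2$.}
In both cases, \eqref{eq:lift} can be written as
\begin{equation}\label{eq:var}
(\dot v,\varphi)_{V_0}+\mathfrak b_\sigma(v,\varphi)=(f,\varphi)_{V_0}\qquad\text{for all }\varphi\in V_1,
\end{equation}
with spaces $V_1\subset V_0$ that do not depend on the mode and with symmetric, bounded, coercive forms $\mathfrak b_j$ on $V_1$. If $\zeta_1=\zeta_2$, take
\[
V_0=L^2(\zeta\dd x),\qquad V_1=H^1,\qquad
\mathfrak b_j(v,\varphi)=\int\kappa(\cdot,j)v'\varphi'+\gamma_{\rm o}(v\varphi)(x_3).
\]
If $\kappa_1=\kappa_2$, this form does not depend on $j$, and we use it as the inner product of $V_0=H^1$. We then let $V_1$ be the common $L^2$-domain of $A_1$ and $A_2$, and we put $\mathfrak b_j(v,\varphi)=\int\zeta(\cdot,j)^{-1}(\kappa v')'(\kappa\varphi')'$.

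We first gain regularity by Meyers' perturbation argument \cite{Me}. The form $\mathfrak b_1-\mathfrak b_2$ is a multiple of $\int_{\Omega_2}v^{(k)}\varphi^{(k)}$, with $k=1$ in the first case and $k=2$ in the second. Label the modes so that it is nonnegative, and let $B$ be its operator. Let $V_s$ be the Hilbert scale with norms $\|(-A_1)^{s/2}\cdot\|_{V_0}$. Since $\mathfrak b_2$ is coercive, $\|B\|_{V_1\to V_{-1}}<1$.

Restriction to the door maps $V_s$ boundedly into $H^{k-1+s}(\Omega_2)$ for $s=0$ and $s=2$, and hence for $0\le s\le2$. As $H^{-1/4}(\Omega_2)$ is the dual of $H^{1/4}(\Omega_2)$, the operator $B\colon V_{5/4}\to V_{-3/4}$ is bounded. By interpolation, $\|B\|_{V_{1+\alpha}\to V_{\alpha-1}}<1$ for some $\alpha\in(0,1/4)$. Eigenfunction expansion shows that $(\partial_t-A_1)^{-1}\colon L^2(V_{\alpha-1})\to L^2(V_{1+\alpha})$ has norm at most one. The Neumann series for $v=(\partial_t-A_1)^{-1}(f+1_{\{\sigma=2\}}Bv)$ therefore yields
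\[
\|v\|_{L^2(V_{1+\alpha})}\le C\|u\|\qquad\text{for all }\sigma\in\cP.
\]

Let $\Pi$ be the spectral projection of $-A_1$ for the interval $[0,\Lambda]$, where $\Lambda:=2^{n/2}$. Let $P$ be the $V_0$-orthogonal projection onto $\Pi W_n$, with $W_n$ from Proposition~\ref{prop:width}. The inverse inequalities on the range of $\Pi$ give
\[
\|v-Pv\|_{V_1}\le\|v-\Pi v\|_{V_1}+\Lambda^{1/2}\|\Pi v-P\Pi v\|_{V_0}
\le\Lambda^{-\alpha/2}\|v\|_{V_{1+\alpha}}+C\Lambda\dist_{L^2}(v,W_n).
\]
Let $\tilde v$ be the Galerkin solution of \eqref{eq:var} in $\Pi W_n$. Testing the error equation with $Pv-\tilde v$ shows that
\[
\|v-\tilde v\|_{L^2(V_1)}\le C\|v-Pv\|_{L^2(V_1)}\le Ce^{-cn}\|u\|.
\]
Finally, $w$ has the transfer function $e^{-\sqrt p\,x}/\sqrt p$. Lemma~\ref{lem:quad} thus applies to the time-invariant map $u\mapsto(f,\cC(\chi w))\in H^1\times\R^2$. The cascade of its approximation with the Galerkin system is a ROM of order $O(n^2)$ with error $O(e^{-cn})$.
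\end{proof}

\section{Application to the optimal control problem}\label{sec:ocp}
Fix $\lambda,\gamma>0$. Let $\mathfrak M$ be the set of configurations $\boldsymbol\mu=(\sigma,y_{\rm d},u_{\rm d},U_{\rm ad},Y_{\rm ad})$ with $\sigma\in\cP$, with $\|(y_{\rm d},u_{\rm d})\|_{L^2\times L^2}\le1$, and with closed convex sets $U_{\rm ad}$ and $Y_{\rm ad}$ that meet the closed unit ball. Let $\mathcal G(\boldsymbol\mu)=(y^\star,u^\star)$ solve \eqref{eq:ocp}, and let $\tilde{\mathcal G}(\boldsymbol\mu)$ be the solution with $\tilde G_\sigma$ in place of $G_\sigma$.

\begin{corollary}[Dichotomy for the solution operator]\label{cor:ocp}
The quantity
\[
\inf_{\text{\rm ROMs of order }r}\ \sup_{\boldsymbol\mu\in\mathfrak M}\|\mathcal G(\boldsymbol\mu)-\tilde{\mathcal G}(\boldsymbol\mu)\|_{L^2\times L^2}
\]
is at most $Ce^{-c\sqrt r}$ if $\cD=0$, where $C$ also depends on $\lambda$ and $\gamma$. If $\cD\ne0$, it is bounded below by a positive constant that is independent of $r$. The lower bound remains true if only $U_{\rm ad}=\R$ and $Y_{\rm ad}=\R^2$ are admitted.
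\end{corollary}
\begin{proof}
Comparison with a constant admissible control shows that $\|u^\star\|\le C$ on $\mathfrak M$. As a function of $u$, the cost is $\lambda$-strongly convex with gradient
\[
\lambda(u-u_{\rm d})+G_\sigma^*\big(G_\sigma u-y_{\rm d}+\gamma(I-P_{Y_{\rm ad}})G_\sigma u\big),
\]
where $P_{Y_{\rm ad}}$ is the pointwise projection. For the ROMs of Theorem~\ref{thm:exceptional}, replacing $G_\sigma$ by $\tilde G_\sigma$ changes this gradient at $u^\star$ by at most $Ce^{-c\sqrt r}$. Adding the two variational inequalities, as in \cite[Sec.~2]{KMUV}, gives the upper bound.

Let $\cD\ne0$ and drop the constraints. By Theorem~\ref{thm:floor}, there is $\sigma$ with $\varepsilon:=\|(G_\sigma-\tilde G_\sigma)1\|\ge c_0/2$. The pair $(\tilde G_\sigma1,1)$ has norm at most $\varepsilon+C$. By \eqref{eq:apriori}, its distance from the graph of $G_\sigma$ is at least $c\varepsilon$. Normalize this pair and use it as the reference. It is then the reduced solution, whereas the exact solution lies on the graph of $G_\sigma$. The error is at least $c\varepsilon/(\varepsilon+C)\ge cc_0/(c_0+2C)$.
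\end{proof}

The full-order models in \cite{KMUV} are finite dimensional, so their reduction error vanishes once $r$ reaches their dimension. For discretizations of \eqref{eq:pde}, this convergence cannot be uniform in the mesh.

\begin{corollary}[No mesh-independent error constants]\label{cor:mesh}
Let $\cD\ne0$ and $(e_1,e_2)\ne(1,1)$. Let $G^h_\sigma$ be discretizations of \eqref{eq:pde} whose step responses converge in $L^2(0,T)$ as $h\to0$, uniformly on $\cP_N$ for each finite $N$. If ROMs of order $r$ satisfy $\|G_\sigma^h-\tilde G_\sigma^h\|\le c_r(h)$ for all $\sigma\in\cP$, then
\[
\liminf_{h\to0}c_r(h)\ge c_1/\sqrt T\qquad\text{for every }r.
\]
\end{corollary}
\begin{proof}
Fix $N\ge C^r$. Theorem~\ref{thm:lowerN} and the triangle inequality give
$\sqrt T\,c_r(h)\ge c_1-\sup_{\sigma\in\cP_N}\|(G_\sigma-G_\sigma^h)1\|$.
\end{proof}

In particular, this applies to the singular-value tail of any balancing method whenever that tail is a valid error bound under arbitrary switching.

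\section{Conclusion}
For the two-room equation \eqref{eq:pde}, models of the form \eqref{eq:rom} can approximate the input-output map or the OCP solution operator arbitrarily well, uniformly over all switching signals, if and only if the modes of the door share their capacity, conductivity, or diffusivity. For all other coefficients, the goal pursued in \cite{KMUV} requires a restriction on the signals or a larger class of models. A bound $N$ on the number of switches is such a restriction, and its cost in the order is only polylogarithmic in $N$.

Three questions remain open. We have not closed the gap between $\log N$ and $\log^2N$. For $\cD\neq0$ and $e_1=e_2=1$, we have proved the floor but no rate in $N$. Finally, our results concern one space dimension and do not cover the two-dimensional geometry of \cite{KMUV,KMUVmpc}, in which the door has corners and also touches the walls.

\end{document}
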